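# On the Worst-Case Premium for Double-Spending Insurance: A Sequential Testing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyber-insurance policy for a proof-of-work blockchain covers a period in which an attacker can abandon and restart forks many times. The classical double-spending probability $P_z$, at confirmation depth $z$, describes only one attempt. We ask for the largest proportional hazard premium that any adaptive attacker can force on a policy of $T$ blocks, where each revoked honest block is one claim. We work in the longest-chain model with zero delay, a fixed honest majority and ties resolved by the attacker, and we let $z$ and $T$ tend to infinity at arbitrary relative rates. The worst-case premium is asymptotic to that of a compound Poisson loss with geometric severities and $LTP_z$ expected incidents, where $L$ is Lorden's constant from sequential testing. One attack attains it for every fixed premium coefficient: it restarts by running a CUSUM test on its own luck. Giving up at a fixed lag loses a factor of order at least $\sqrt z$ in the long-run claim rate. Knowing the winners of the next $2z-r$ blocks gives no first-order gain if $r\to\infty$, whereas knowing the next $2z$ strictly raises the claim probability when claims are rare.

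## 1 Introduction

Permissionless blockchains settle payments only with high probability. A user accepts a block once it has $z$ confirmations, but a minority attacker can still displace it by mining a competing branch in private. The probability $P_z$ that one such attempt succeeds is known exactly [2]–[4]. Since this risk cannot be removed, Feng et al. [1] proposed to insure it. In their market, a blockchain provider operates the honest miners, and a cyber-insurer pays a fixed sum for each of the provider's blocks that is overridden. The insurer prices the cover with Wang's proportional hazard (PH) transform [5].

The PH premium depends on the whole distribution of the loss over the policy period, and this distribution is chosen by the attacker. An attacker that never gives up spends almost the entire period on one lost race. An attacker that gives up as soon as it falls behind discards most of the races that it would have won. It may also keep several forks alive or steer the honest miners between them. Which attack is the most expensive to insure against, and what is its premium?

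In this paper, we answer this question to first order for a large depth $z$ and a large policy length $T$. We assume zero delay, a fixed honest share $p>1/2$ and ties resolved by the attacker. A claim arises whenever a confirmed honest block is missing from a longest chain, even temporarily. The contributions are as follows.

1. We show that every adaptive attack has a loss that is asymptotically dominated by one compound Poisson law, and that a CUSUM restart rule attains this law. The rule abandons a fork when the *ratio* of the two branch lengths falls to a threshold that depends only on $p$.
2. We obtain the worst-case PH premium with its exact leading constant, for every fixed premium coefficient and every relative growth rate of $z$ and $T$. For every $p$, the worst-case expected loss is asymptotically between $0.4\,TP_z$ and $0.5\,TP_z$.
3. We bound the claim rates of restart rules at every finite depth. The bounds show that fixed-lag rules miss the optimal order by a factor of order at least $\sqrt z$.
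4. We find the point at which predicting future block winners begins to help the attacker to first order. It lies at $2z-O(1)$ blocks.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states and analyzes the results, Section 5 evaluates the constants, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Works

The race for a single block was analyzed by Nakamoto [2], Rosenfeld [3], and Grunspan and Pérez-Marco [4]. Sompolinsky and Zohar [6] added pre-mining. At zero delay, the resulting attack is optimal against a given target [7], [8], and Guo and Ren [8] give its exact success probability. Summing single-target probabilities over a policy bounds both the expected loss and the probability of a claim by about $TP_z$ (see Section 5). These arguments are pathwise and also hold for an omniscient attacker. Theorem 5 shows that no such argument can give the sharp probability of a claim.

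The closest work on repeated attacks is [6]. It asks for the largest long-run fraction of confirmed blocks that can be reversed, and computes it numerically from a truncated Markov decision process with one private branch. Gervais et al. [9] use similar computations for the attacker's profit. Giving up at a fixed lag is studied in [10] and used in [11]. For selfish-mining revenue, Lee [12] proves that an optimal policy tolerates only a deficit logarithmic in the fork length. The attack found here tolerates a linear deficit. The danger of predictable block winners is known from proof-of-stake protocols [13], [14].

Several of our tools are classical. The CUSUM rule is due to Page [15], and the constant $L$ is the one used by Lorden [16] in sequential testing. The division into short windows follows the double-sum and Poisson clumping methods [17], [18]. Theorem 1 uses the cycle argument of Dvoretzky and Motzkin [19], and Lemma 1 adapts the height counting of [7], [8].

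We know of no earlier determination of the asymptotically optimal repeated attack, its loss distribution or its premium. The main new steps are Lemmas 2 and 3. They show that any attacker must effectively commit to one fork point early in a race, and they compute the value of that choice.

## 3 System Description and Game Formulation

### 3.1 Preliminaries

#### 3.1.1 Successful Attack Probability

Let $p\in(1/2,1)$ be the provider's share of the computing power, called the investment ratio $\bar h$ in [1]. Put
$$q=1-p,\qquad \delta=p-q,\qquad \rho=4pq=1-\delta^2 .$$
One block is mined at each step $n\ge1$. Independently, it belongs to the attacker ($\omega_n=1$) with probability $q$ and is honest ($\omega_n=-1$) with probability $p$. Let $A_n$ and $H_n$ count the two kinds up to step $n$, and let $S_n=A_n-H_n$. Define
$$F_{i,k}=\{S_{i+2k}=S_i\},\qquad u_k=\mathbb P(F_{i,k})=\binom{2k}{k}(pq)^k,\qquad D_i=\max\{k\ge0:F_{i,k}\text{ holds}\}.$$
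Thus $D_i$ is the branch length at the last tie of a race started after step $i$.

The walk never returns to its starting point with probability $\delta$, so $\mathbb P(D_i=k)=\delta u_k$. Given $F_{i,k}$, or given $D_i=k$, the $2k$ steps after $i$ form a uniformly random balanced word. The success probability of one attempt is
$$P_z=\mathbb P(D_0\ge z)=\delta\sum_{k\ge z}u_k=I_\rho(z,\tfrac12),$$
which is the incomplete beta formula of [4] used in [1]. Since $u_{k+1}/u_k$ increases to $\rho$, for each $j\ge0$ we have
$$P_{z+j}\le\rho^jP_z,\qquad \frac{\delta u_{z+j}}{P_z}\to(1-\rho)\rho^j\quad(z\to\infty).\tag{1}$$
We also write $\bar P_z=\mathbb E(D_0-z+1)^+=\sum_{k\ge z}P_k$. By (1), $\bar P_z\le P_z/\delta^2$ and $\bar P_z\sim P_z/\delta^2$.

#### 3.1.2 Premium Determination

We take the compensation for one block as the unit of money. For a coefficient $\gamma\ge1$, the PH premium of a nonnegative integer loss $U$ is
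$$\Lambda_\gamma(U)=\sum_{j\ge1}\mathbb P(U\ge j)^{1/\gamma}.$$
The case $\gamma=1$ is the expected loss. In [1], the transform is applied inside an integral over investment ratios, and the confirmation depth is tied to the length of the period. We apply it to the loss at the actual ratio, and keep the depth and the period separate.

### 3.2 System Model

We use the model of [8] with zero delay. Blocks are named by their steps, and the genesis block $0$ counts as honest. An honest block extends a longest public chain, chosen by the attacker if there are several, and becomes public at once. An attacker block may extend any earlier block. Between steps, the attacker may publish any of its blocks, one at a time and parents first. We write $\mathrm{ht}(b)$ for the height of block $b$. Honest blocks have strictly increasing heights.

An honest block is *confirmed* when it lies on a longest public chain with at least $z-1$ blocks above it. It is *revoked* if, at that moment or later, some longest public chain omits it. The policy covers the honest blocks among $1,\dots,T$. The loss $X^\pi$ under a strategy $\pi$ is the number of covered blocks that are ever revoked.

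Let $\mathcal F_n$ be generated by $\omega_1,\dots,\omega_n$ and an independent random seed. A strategy has *lookahead* $\ell$ if its choices between steps $n$ and $n+1$, including the parent of block $n+1$, are $\mathcal F_{n+\ell}$-measurable. Let $\Pi_\ell$ be the set of these strategies. Proof of work corresponds to $\ell=0$. Dividing computing power among forks amounts to choosing the parent at random, so it is included.

### 3.3 Game Formulation

The terms $(z,T,\gamma)$ are fixed first, and the attacker follows with a strategy. The worst-case premium is the value of the follower's problem,
$$\Lambda^*_\gamma=\sup_{\pi\in\Pi_\ell}\Lambda_\gamma(X^\pi).$$
It is the smallest price that meets the PH principle against every attack.

## 4 Best-Response and Premium Analysis

We first study attacks with one private branch and a give-up rule. We then show that one of them is asymptotically a best response among all strategies.

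### 4.1 Analysis of Restart Attacks

**Algorithm 1** (restart attack with slope $\kappa\in(q/p,1)$).

1. Start a private branch at the latest honest block, and set $a=h=0$.
2. Wait for the next block. If it is the attacker's, add it to the private branch and increase $a$. Otherwise increase $h$.
3. If $a=h\ge z$, publish the private branch. Keep the honest miners on their own chain.
4. If $a\le\kappa h$, go to 1. Otherwise go to 2.

The attack with *fixed lag* $d\ge1$ replaces the test in line 4 by $h-a\ge d$. In both attacks, a tie at length $k\ge z$ revokes the first $k-z+1$ honest blocks of the attempt. By the renewal-reward theorem, the *claim rate* $\lim_{T\to\infty}\mathbb EX/T$ equals the mean loss of an attempt divided by its mean duration.

**Theorem 1.** *For every $z\ge1$:*

*(a) every fixed-lag attack has claim rate at most $z^{-1/2}\bar P_z$;*

*(b) the attack with slope $\sqrt{q/p}$ has claim rate at least $\frac12(\sqrt p-\sqrt q)^2\bar P_z$.*

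*Proof.* (a) An attempt has mean duration $d/\delta$. For $d\le k$, the reflection principle shows that a balanced word of length $2k$ avoids level $-d$ with probability
$$1-\binom{2k}{k+d}\Big/\binom{2k}{k}=1-\prod_{j=1}^d\Big(1-\frac{2j-1}{k+j}\Big)\le\frac{d^2}{k}.$$
The bound is trivial for $d>k$. Hence the mean loss of an attempt is at most
$$\min(1,d^2/z)\sum_{k\ge z}(k-z+1)u_k=\min(1,d^2/z)\,\bar P_z/\delta .$$
The rate is therefore at most $\min(1/d,d/z)\bar P_z\le z^{-1/2}\bar P_z$.

(b) Let $V_n=A_n-\kappa H_n$. The first attempt ends with $V\ge-\kappa$, so by Wald's identity its mean duration is at most $\kappa/(\kappa p-q)$.

Repeat a balanced word of length $2k$ periodically, so that $V$ gains $k(1-\kappa)$ per period. Call $n$ good if all later values of $V$ exceed $V_n$. The next good time after $n$ is the last minimizer of $V$ on $(n,\infty)$, where $V\le V_{n+1}\le V_n+1$. Each period therefore contains at least $k(1-\kappa)$ good times.

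Averaging over cyclic shifts, given $D_0=k$ the attempt survives to step $2k$ with probability at least $(1-\kappa)/2$. The rate is thus at least $\frac12(1-\kappa)(p-q/\kappa)\bar P_z$. Now substitute $\kappa=\sqrt{q/p}$. ∎

To choose the best slope, note that the beginning of a long successful race looks like fair coin tossing. Let $\mathbb Q$ be the law under which the steps are fair. Its likelihood ratio with respect to $\mathbb P$ on $\mathcal F_n$ is
$$W_n=(2q)^{-A_n}(2p)^{-H_n}.$$
Under $\mathbb P$, the walk $\ln W_n$ has drift $-\mathcal I$, where $\mathcal I=p\ln(2p)+q\ln(2q)>0$. Define
$$\tau=\inf\{n\ge1:W_n\le1\},\qquad \beta=\mathbb Q(\tau=\infty),\qquad L=\frac{\beta}{\mathbb E\tau}.$$
The time $\tau$ is the give-up time of Algorithm 1 with slope
$$\kappa^*=\frac{\ln(2p)}{\ln(1/(2q))}.$$
We call this the *CUSUM attack* and write $X^{\mathrm c}$ for its loss.

**Theorem 2.** *For every $p\in(1/2,1)$, we have $\frac25\delta^2<L<\frac12\delta^2$.*

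*Proof.* A change of measure gives $\beta=\mathbb E(1-W_\tau)$, and Wald's identity gives $\mathcal I\,\mathbb E\tau=\mathbb E(-\ln W_\tau)$. Moreover, $W_\tau\in[1/(1+\delta),1]$, and it equals the left endpoint if the first block is honest.

Since $(1-w)/(-\ln w)$ increases on $(0,1)$,
$$L\ge\frac{\delta\,\mathcal I}{(1+\delta)\ln(1+\delta)}.\tag{2}$$
The power series give
$$\mathcal I=\sum_{k\ge1}\frac{\delta^{2k}}{2k(2k-1)}\ge\frac{\delta^2}2\Big(1+\frac{\delta^2}6\Big),\qquad (1+\delta)\ln(1+\delta)\le\delta\Big(1+\frac\delta2-\frac{\delta^2}{12}\Big).$$
The lower bound then reduces to $1-2\delta+\frac76\delta^2>0$, which holds.

For $0<c\le1$ we have $1-w+c\ln w\le1-c+c\ln c$. Conditioning on the first block yields
$$2\,\mathbb E(1-W_\tau+c\ln W_\tau)\le\psi(c):=\delta-c(1+\delta)\ln(1+\delta)+(1-\delta)(1-c+c\ln c).$$
Hence
$$\psi(c)<0\quad\Longrightarrow\quad L<c\,\mathcal I.\tag{3}$$
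Take $c=\delta^2/(2\mathcal I)$. By the series for $\mathcal I$, $c=1/(1+x)$ with $0<x\le(2\ln2-1)\delta^2<0.4\,\delta^2$. Using $2\mathcal I=(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)$, we get
$$\frac{\psi(c)}{c(1-\delta)}=\delta+x+\delta x-\ln(1+x)+\ln(1-\delta)\le\delta x+\frac{x^2}2-\frac{\delta^2}2<0 .\qquad∎$$

### 4.2 The Attacker's Best Response

Let $Y_\mu$ be the sum of a Poisson number, with mean $\mu$, of independent severities $G$ with $\mathbb P(G\ge j)=\rho^{j-1}$ for $j\ge1$. Its mean is $\mu/\delta^2$. From now on,
$$\mu=L\,T\,P_z .$$
We measure how far a loss $U$ is from being stochastically smaller than a loss $V$ by
$$\Delta(U,V)=\sum_{j\ge1}\big(\mathbb P(U\ge j)-\mathbb P(V\ge j)\big)^+ .$$

**Assumption 1.** The share $p$ is fixed, while $z\to\infty$, $T\to\infty$ and $2z-\ell\to\infty$.

No relation between $z$ and $T$ is required, so $\mu$ may tend to zero, stay bounded or diverge. For proof of work, the condition on $\ell$ is automatic.

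**Theorem 3.** *Under Assumption 1,*
$$\sup_{\pi\in\Pi_\ell}\Delta(X^\pi,Y_\mu)=o(\mu)\qquad\text{and}\qquad\sum_{j\ge1}\big|\mathbb P(X^{\mathrm c}\ge j)-\mathbb P(Y_\mu\ge j)\big|=o(\mu).$$

*Proof.* See Appendix A. ∎

### 4.3 The Worst-Case Premium

**Theorem 4.** *Fix $\gamma\ge1$. Under Assumption 1,*
$$\Lambda_\gamma^*\sim\Lambda_\gamma(X^{\mathrm c})\sim\Lambda_\gamma(Y_\mu).$$
*In particular, the worst-case expected loss is asymptotic to $LTP_z/\delta^2$, and*
$$\Lambda^*_\gamma\sim\frac{(LTP_z)^{1/\gamma}}{1-\rho^{1/\gamma}}\quad\text{if }\mu\to0,\qquad\qquad\Lambda^*_\gamma\sim\frac{LTP_z}{\delta^2}\quad\text{if }\mu\to\infty .$$
*Moreover, $\sup_{\pi\in\Pi_\ell}\mathbb P(X^\pi\ge1)\sim\mathbb P(X^{\mathrm c}\ge1)\sim1-e^{-\mu}$.*

*Proof.* See Appendix B. ∎

The worst-case probability of a claim has the same asymptotics if the policy pays only for permanent removals. Indeed, at its first revocation the CUSUM attacker can move the honest miners to its own branch and stop. We make no such assertion about the severities.

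### 4.4 The Value of Lookahead

The CUSUM attack uses no lookahead, yet it matches every strategy allowed by Assumption 1 to first order. The condition $2z-\ell\to\infty$ cannot be dropped.

**Theorem 5.** *Let $p$ be fixed, and let $z,T\to\infty$ with $TP_z\to0$. Some strategy with lookahead $2z$ has*
$$\mathbb P(X^\pi\ge1)\ge\big(\tfrac12\delta^2-o(1)\big)TP_z .$$
*By Theorem 2, this constant is strictly larger than $L$.*

*Proof.* See Appendix C. ∎

## 5 Performance Evaluation

### 5.1 The Impact of the Attacker's Computing Resource

The table encloses $L$ by (2) and (3), using $c=0.763,\ 0.809,\ 0.863,\ 0.926$ in the four rows. The other computed columns are approximate.

| $q$ | slope $\kappa^*$ | interval containing $L$ | $\delta^2/L$ | $1/L$ |
|---|---|---|---|---|
| 0.1 | 0.365 | [0.278, 0.281] | 2.3 | 3.6 |
| 0.2 | 0.513 | [0.153, 0.156] | 2.3 | 6.5 |
| 0.3 | 0.659 | [0.0698, 0.0711] | 2.3 | 14 |
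| 0.4 | 0.817 | [0.0184, 0.0187] | 2.2 | 54 |

For example, at $q=0.1$ an attacker holding $0,1,2,3$ private blocks gives up when the honest branch reaches $1,3,6,9$ blocks, respectively.

### 5.2 Comparison with Single-Target Bounds

The optimal attacker against one given honest block holds, in the stationary regime, a lead $l$ with probability $(1-q/p)(q/p)^l$ just before that block arrives [6], [8]. It then succeeds with probability
$$\delta\sum_{k\ge\max(z,l)}\binom{2k-l-1}{k-1}p^{k-1}q^{k-l}\sim(2q)^{-l}(2p)^{-1}P_z .$$
The binomial coefficient is at most $2^{-l}\binom{2k}k$, so dominated convergence gives an average of $(1+o(1))P_z/p$. Summing over the covered blocks bounds both $\mathbb EX$ and $\mathbb P(X\ge1)$ by $(1+o(1))TP_z$.

By Theorem 4, this bound overstates the worst-case expected loss by the factor $\delta^2/L\in(2,2.5)$. When claims are rare, it overstates their probability by the factor $1/L$, which is unbounded as $q\to1/2$. These are the last two columns of the table. They are limits in $z$, and we have not proved a rate of convergence. Theorem 1 holds at every depth.

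## 6 Conclusion

We have determined the leading term of the worst-case PH premium for double-spending insurance at large depth and policy length, with zero delay and ties resolved by the attacker. One CUSUM attack is asymptotically the most expensive for every fixed premium coefficient. Its incidents are asymptotically Poisson with rate $LP_z$ per block, and their severities are geometric. The resulting premium depends explicitly on the provider's investment ratio, so it can serve as an input to market models such as [1]. Network delay, other tie-breaking rules and the exact optimum at small depths remain open.

## References

[1] S. Feng, W. Wang, Z. Xiong, D. Niyato, P. Wang and S. S. Wang, "On cyber risk management of blockchain networks: A game theoretic approach," arXiv:1804.10412.

[2] S. Nakamoto, "Bitcoin: A peer-to-peer electronic cash system," 2008.

[3] M. Rosenfeld, "Analysis of hashrate-based double spending," arXiv:1402.2009.

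[4] C. Grunspan and R. Pérez-Marco, "Double spend races," *Int. J. Theor. Appl. Finance*, vol. 21, 2018.

[5] S. Wang, "Insurance pricing and increased limits ratemaking by proportional hazards transforms," *Insurance Math. Econom.*, vol. 17, 1995.

[6] Y. Sompolinsky and A. Zohar, "Bitcoin's security model revisited," arXiv:1605.09193.

[7] A. Dembo et al., "Everything is a race and Nakamoto always wins," arXiv:2005.10484.

[8] D. Guo and L. Ren, "Bitcoin's latency–security analysis made simple," arXiv:2203.06357.

[9] A. Gervais et al., "On the security and performance of proof of work blockchains," *ACM CCS*, 2016.

[10] C. Grunspan and R. Pérez-Marco, "On profitability of Nakamoto double spend," arXiv:1912.06412.

[11] T. Cao, J. Decouchant and J. Yu, "Leveraging the verifier's dilemma to double spend in Bitcoin," arXiv:2210.14072.

[12] S. Lee, "Revisiting optimal selfish mining: Revenue bounds and optimal stationary policies," arXiv:2612.24760.

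[13] J. Brown-Cohen, A. Narayanan, C.-A. Psomas and S. M. Weinberg, "Formal barriers to longest-chain proof-of-stake protocols," arXiv:1809.06528.

[14] V. Bagaria et al., "Proof-of-stake longest chain protocols: Security vs predictability," arXiv:1910.02218.

[15] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[16] G. Lorden, "Nearly-optimal sequential tests for finitely many parameter values," *Ann. Statist.*, vol. 5, 1977.

[17] J. Pickands, "Upcrossing probabilities for stationary Gaussian processes," *Trans. Amer. Math. Soc.*, vol. 145, 1969.

[18] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[19] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, 1947.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

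## Appendix A: Proof of Theorem 3

Constants may depend on $p$. We use Hoeffding's inequality [20] in the following form. A sum of $n$ values in $[-1,1]$, drawn independently or without replacement, deviates from its mean by at least $x$ in a given direction with probability at most $e^{-x^2/(2n)}$. We also use the fact that any fixed number of steps of a random balanced word converge in law to independent fair steps as the word grows.

Write $A(i,n]=A_n-A_i$, $H(i,n]=H_n-H_i$ and $\xi_i=(D_i-z+1)^+$. We work on the almost sure event $S_n\to-\infty$.

### A.1 Every Claim Has a Root

Let $b$ be revoked. Consider the first moment, at or after its confirmation, when a longest public chain $\mathcal C'$ omits $b$. At that moment some longest public chain $\mathcal C$ still contains $b$. This is clear at the moment of confirmation. At a later moment, all the previous longest chains contained $b$, so the newly published block cannot have increased the public height.

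Let $n$ be the number of steps so far. The *root* of $b$ is the last honest block $i$ common to $\mathcal C$ and $\mathcal C'$. The *branches* are $\mathcal C\setminus\mathcal C'$ and $\mathcal C'\setminus\mathcal C$. They have the same length $d\ge z$ and consist of blocks in $(i,n]$.

**Lemma 1.** *We have $H(i,n]\le A(i,n]\le D_i$. At most $\xi_i$ revoked blocks have root $i$. Consequently $X^\pi\le\sum_{i<T}\xi_i$.*

*Proof.* Let $\mathrm{ht}(i)+k$ be the height of $\mathcal C$. The honest blocks in $(i,n]$ have distinct heights in $(\mathrm{ht}(i),\mathrm{ht}(i)+k]$, so $H(i,n]\le k$.

Each of these $k$ heights carries an attacker block of $\mathcal C\cup\mathcal C'$. Indeed, the common blocks above $i$ belong to the attacker, and at most one of two blocks at the same height is honest. Hence $A(i,n]\ge k$.

It follows that the walk is at level $S_i$ at some step $n'\ge n$, so $D_i\ge A(i,n]$. Finally, $1\le\mathrm{ht}(b)-\mathrm{ht}(i)\le k-z+1\le\xi_i$, and honest blocks have distinct heights. ∎

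### A.2 The Attacker Commits Early

Fix integers $K,B\ge1$ and $m>B$. Put $\sigma=B+2K$ and $M=5\sigma+K+1$. A *window* is a set $J=\{t,\dots,t+B-1\}$. It is *regular* if the steps in $(t+B,t+m]$ include $M$ attacker steps followed, not necessarily consecutively, by $M$ honest steps.

We hold an election using only the blocks in $(t,t+m]$. Each height that carries at least two of them votes for the last common honest ancestor of the earliest two. Let $\hat\imath$ be the element of $J$ with the most votes, taking the smallest in case of a tie. For a strategy in $\Pi_\ell$, this index is $\mathcal F_{t+m+\ell}$-measurable.

**Lemma 2.** *Suppose that $2z\ge m$ and that $J$ is regular. If $i\in J$ is the root of a revoked block and $D_i\le z+K$, then $\hat\imath=i$.*

*Proof.* Take $n$, $d$ and the branches as above. Since $n-i\ge2d\ge2z$, we have $n\ge t+m$. Call a block in $(t,n]$ *stray* if it lies on neither branch. By Lemma 1, the number of stray blocks is
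$$n-t-2d\le B+2D_i-2z\le\sigma .$$
Two non-stray blocks at the same height have last common honest ancestor $i$. Hence at most $\sigma$ votes go to indices other than $i$.

Count the blocks of each branch that are mined by step $t+m$, and let $s$ be the smaller count. If $s>2\sigma$, then more than $2\sigma$ heights vote. More than $\sigma$ of them vote for $i$, and so $\hat\imath=i$.

Suppose instead that $s\le2\sigma$. Call a branch with count $s$ short, and the other long. Of the $M$ attacker blocks and $M$ honest blocks given by regularity, at least $M-3\sigma$ of each kind lie on the long branch. Fix such an honest block $y$. The attacker blocks in question were mined before $y$, so they lie below it. At least $M-5\sigma=K+1$ of them are not among the first $s$ blocks of their branch.

Consider the blocks of the short branch at these $K+1$ heights. They are mined after step $t+m$, hence after $y$, and they are lower than $y$. They therefore belong to the attacker. So each of the $d$ branch heights carries an attacker block, and $K+1$ of them carry two. This gives $D_i\ge A(i,n]\ge d+K+1>z+K$, a contradiction. ∎

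### A.3 The Value of Choosing a Root

The CUSUM attack restarts after step $i$ exactly when $W_i\le W_j$ for all $j\le i$. By reversing the steps, this event has probability $\alpha_i=\mathbb P(W_j\le1\text{ for all }j\le i)$. The sequence $\alpha_i$ is nonincreasing, and by the elementary renewal theorem its limit is $1/\mathbb E\tau$.

Put $L_B=\mathbb E_{\mathbb Q}\max_{0\le i<B}W_i^{-1}$. Splitting according to the last maximizing index, and changing measure up to that index, gives
$$L_B=\sum_{i<B}\alpha_i\,\mathbb Q(\tau>B-1-i),\qquad\text{so}\qquad L_B/B\to L .\tag{4}$$

**Lemma 3.** *Let $r\ge1$ and $B\le n_0\le2z-r$. If $\hat\imath\in\{0,\dots,B-1\}$ is $\mathcal F_{n_0}$-measurable, then for all $k\ge z$,*
$$\mathbb P(D_{\hat\imath}=k)\le\big(L_B+B^22^Br^{-1/2}\big)\,\delta u_k .$$

*Proof.* Let $f(n,x)=\mathbb Q(S_n=x)$ and $f_0=f(2k,0)=\rho^{-k}u_k$. For $0\le i\le B$, put
$$G_i=\mathbb Q(F_{i,k}\mid\mathcal F_{n_0})=f(i+2k-n_0,\;S_{n_0}-S_i).$$
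On $F_{i,k}$ we have $W_{i+2k}=\rho^{-k}W_i$. Since $n_0\le i+2k$, it follows that
$$\mathbb P(\hat\imath=i,\ D_i=k)=\delta\,\mathbb P(\hat\imath=i,\ F_{i,k})=\delta\rho^k\,\mathbb E_{\mathbb Q}\big[W_i^{-1}\mathbf 1_{\{\hat\imath=i\}}G_i\big].\tag{5}$$

For $i<B$, let $s=i+1+2k-n_0\ge r$ and $y=S_{n_0}-S_{i+1}$. The binomial identity $f(s-1,y\pm1)=f(s,y)(1\mp y/s)$ gives $|G_i-G_{i+1}|=G_{i+1}|y|/s$. Given $F_{i+1,k}$, the variable $-y$ is a sum of $s$ steps of a balanced word, so its second moment is at most $s$. Therefore
$$\mathbb E_{\mathbb Q}|G_i-G_{i+1}|=\frac{f_0}{s}\,\mathbb E_{\mathbb Q}\big[\,|y|\;\big|\;F_{i+1,k}\big]\le f_0\,r^{-1/2}.$$

Now sum the expectations in (5) over $i$, and replace each $G_i$ by $G_B$. Since $W_i^{-1}\le2^B$, the total error is at most $B^22^Br^{-1/2}f_0$. The remaining sum is at most $\mathbb E_{\mathbb Q}[G_B\max_{i<B}W_i^{-1}]$. This equals $f_0L_B$, because $G_B$ is independent of the first $B$ steps. ∎

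### A.4 Overlapping Races

**Lemma 4.** *For each $K\ge0$ there are $C,c>0$ such that, whenever $|k-k'|\le K$ and $0\le g<2k$,*
$$\mathbb P(F_{g,k'}\mid F_{0,k})\le Ce^{-cg}.$$
*For $g\ge2k$, the two events are independent.*

*Proof.* The second statement is clear. For the first, we may assume $g>4K$, so that $g'=g+2k'-2k\ge g/2$. On both events, $S_{2k+g'}-S_{2k}=S_g$. Given $F_{0,k}$, the left side is a sum of $g'$ independent steps of mean $-\delta$. The right side is a sum of $g$ steps of a balanced word.

Equality forces the left side to be at least $-\delta g'/2$, or the right side to be at most $-\delta g/4$. By Hoeffding's inequality, this has probability at most $2e^{-\delta^2g/32}$. ∎

### A.5 The Bound for All Strategies

The quantity $\Delta(U,V)$ is the supremum of $\mathbb E\varphi(U)-\mathbb E\varphi(V)$ over nondecreasing 1-Lipschitz functions $\varphi$. It therefore satisfies the triangle inequality, and it is at most $\mathbb E(U-V)^+$ under any coupling. Fix $K,B,m$. All $o(1)$ terms below are uniform over $\Pi_\ell$.

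*Step 1: one root per window.* Use the windows starting at $t=wB$, for $0\le w<\lceil T/B\rceil$, with elected indices $\hat\imath_w$. Retain a window if $wB\bmod z^2<z^2-3z$. Let
$$\xi_i'=\max\big(\{0\}\cup\{k-z+1:\ z\le k\le z+K,\ F_{i,k}\text{ holds}\}\big).$$
Then $\xi'_i\le\xi_i$, with equality if $D_i\le z+K$. Put $\zeta_w=\xi'_{\hat\imath_w}$, and let $Z$ be the sum of $\zeta_w$ over the retained windows.

By Lemmas 1 and 2, $X^\pi\le Z+R$, where $R$ sums $\xi_i$ over the indices $i<T$ of the following three kinds.

- Indices with $D_i>z+K$. By (1), they contribute at most $\varepsilon_KTP_z$ to $\mathbb ER$, where $\varepsilon_K=\sum_{j>K}(j+1)\rho^j$.
- Indices with $z\le D_i\le z+K$ in an irregular window. They contribute at most $(K+1)(\eta_m+o(1))TP_z$, where $\eta_m$ is the $\mathbb Q$-probability that a window is irregular. For fixed $K$ and $B$, we have $\eta_m\to0$ as $m\to\infty$.
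- Indices in windows that are not retained. There are $O(T/z)$ of them, so they contribute $o(TP_z)$.

*Step 2: one epoch.* Epoch $e\ge0$ consists of the retained windows that start in $[ez^2,(e+1)z^2)$. Let $n_e\le z^2$ be the number of indices in these windows. Let $Z_e$ and $Z_e^{\max}$ be the sum and the maximum of their variables $\zeta_w$, and put $\mathcal G_e=\mathcal F_{ez^2}$. For large $z$, the variable $\zeta_w$ is $\mathcal F_{wB+3z}$-measurable, so $Z_e$ is $\mathcal G_{e+1}$-measurable.

Apply Lemma 3 from step $wB$, treating $\mathcal F_{wB}$ as part of the seed, with $n_0=m+\ell$ and $r=2z-\ell-m\to\infty$. With (1) and a union bound over windows, this gives, uniformly in $j\ge1$,
$$\mathbb P(Z_e^{\max}\ge j\mid\mathcal G_e)\le\big(L_B/B+o(1)\big)\,n_eP_z\,\rho^{j-1}.\tag{6}$$

Next, $Z_e-Z_e^{\max}$ is at most $K+1$ times the number of pairs $i<i'$, in different windows of the epoch, with $\xi'_i\xi'_{i'}>0$. This number is independent of $\mathcal G_e$. By Lemma 4, a pair at distance $g$ is counted with probability at most $C_KP_z(e^{-cg}+P_z)$. There are at most $gn_e/B$ eligible pairs at distance $g$, and at most $n_e^2$ in all. After enlarging $C_K$, which does not depend on $B$,
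$$\mathbb E\big[Z_e-Z_e^{\max}\mid\mathcal G_e\big]\le C_K\,n_eP_z\,(1/B+z^2P_z).\tag{7}$$

Put $\mu_e=Ln_eP_z$, which tends to zero uniformly in $e$. We have $\mathbb P(Y_{\mu_e}\ge j)\ge\mu_ee^{-\mu_e}\rho^{j-1}$. By (6) and (7), the conditional law of $Z_e$ given $\mathcal G_e$ satisfies
$$\Delta(Z_e,Y_{\mu_e})\le n_eP_z\Big(\delta^{-2}\,|L_B/B-L|+C_K/B+o(1)\Big).\tag{8}$$

*Step 3: all epochs.* In $\mathbb E\varphi(\sum_eZ_e)$, replace the variables $Z_e$ by independent copies of $Y_{\mu_e}$, one at a time from the last to the first. When $Z_e$ is replaced, the earlier terms are $\mathcal G_e$-measurable and the later terms are independent of everything else. So the expectation falls by at most the right side of (8).

The final sum has the law of $Y_{\mu'}$, where $\mu'=\sum_e\mu_e\le\mu(1+B/T)$. Also $\Delta(Y_{\mu'},Y_\mu)\le(\mu'-\mu)^+/\delta^2=o(\mu)$. Altogether,
$$\limsup\ \sup_{\pi\in\Pi_\ell}\frac{\Delta(X^\pi,Y_\mu)}{TP_z}\le\varepsilon_K+(K+1)\eta_m+\delta^{-2}\,|L_B/B-L|+C_K/B .$$
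Let $m\to\infty$, then $B\to\infty$ using (4), and then $K\to\infty$. This proves the first assertion.

### A.6 The CUSUM Attack Attains the Bound

We have
$$\Delta(Y_\mu,X^{\mathrm c})=\Delta(X^{\mathrm c},Y_\mu)+\mathbb EY_\mu-\mathbb EX^{\mathrm c}.$$
By the first assertion, it suffices to show that $\mathbb EX^{\mathrm c}\ge(1-o(1))\mu/\delta^2$.

Fix $K$ and $m$. Consider an attempt that starts after step $i\le T-m$. Suppose that $D_i=z+j$ with $0\le j\le K$, that the attempt survives to this tie, and that more than $K$ of its first $m$ blocks are honest. It then revokes $j+1$ covered blocks. Different attempts revoke different blocks, so
$$\mathbb EX^{\mathrm c}\ge\sum_{i=0}^{T-m}\alpha_i\sum_{j=0}^K(j+1)\,\delta u_{z+j}\;\mathbb P\big(\tau>2(z+j),\ H_m>K\ \big|\ F_{0,z+j}\big).$$

The event $W_n\le1$ means $S_n\le-n(1-\kappa^*)/(1+\kappa^*)$. Within a balanced word, it has probability at most $e^{-cn}$ by Hoeffding's inequality. Hence the lower limit of the conditional probability above is at least
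$$\mathbb Q(\tau>m)-\mathbb Q(H_m\le K)-\sum_{n>m}e^{-cn},$$
which tends to $\beta$ as $m\to\infty$. Using $\alpha_i\ge1/\mathbb E\tau$ and (1), we obtain
$$\liminf\frac{\mathbb EX^{\mathrm c}}{TP_z}\ge L\sum_{j=0}^K(j+1)(1-\rho)\rho^j .$$
The right side tends to $L/\delta^2$ as $K\to\infty$. ∎

## Appendix B: Proof of Theorem 4

**Lemma 5.** *For each integer $v\ge1$ there is a constant $C_v$ such that, for all $z$, $T$ and $\pi$, both $\mathbb E(X^\pi)^v$ and $\mathbb EY_\mu^v$ are at most $C_v(\mu+\mu^v)$.*

*Proof.* Every cumulant of $Y_\mu$ is a constant multiple of $\mu$, which gives the bound for $Y_\mu$. By Lemma 1,
$$X^\pi\le\sum_{k\ge z}(k-z+1)N_k,\qquad N_k=\sum_{i<T}\mathbf 1_{F_{i,k}} .$$
Expand $\mathbb EN_k^v$, sort each tuple of indices, and cut it into groups at the gaps of length at least $2k$. Different groups give independent events.

By Lemma 4, a group whose largest internal gap is $g$ has probability at most $Cu_ke^{-cg}$, where $g=0$ for a singleton. There are at most $T(g+1)^v$ such groups of a given size. Summing over $g$, each group contributes a factor of at most $C_vTu_k$. Since $Tu_k\le C\rho^{k-z}\mu$,
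$$\mathbb EN_k^v\le C_v\sum_{j=1}^v(Tu_k)^j\le C'_v\,\rho^{k-z}(\mu+\mu^v).$$
Minkowski's inequality completes the proof. ∎

Put $\phi=\max(\mu^{1/\gamma},\mu)$. The premium $\Lambda_\gamma(Y_\mu)$ is at least $(1-e^{-\mu})^{1/\gamma}$ and at least $\mathbb EY_\mu$. Hence it is at least a constant multiple of $\phi$.

Suppose that $U$ obeys the moment bound of Lemma 5 and that $\Delta(U,V)=o(\mu)$. Fix an integer $v>\gamma$ and a number $\Theta\ge1$, and let $j_0=\lceil\Theta\max(1,\mu)\rceil$. For $j\le j_0$, use the subadditivity of $x^{1/\gamma}$ and Hölder's inequality. For $j>j_0$, use Markov's inequality. This gives
$$\Lambda_\gamma(U)-\Lambda_\gamma(V)\le j_0^{\,1-1/\gamma}\Delta(U,V)^{1/\gamma}+\sum_{j>j_0}\Big(\frac{\mathbb EU^v}{j^v}\Big)^{1/\gamma}\le o(\phi)+C\,\Theta^{1-v/\gamma}\phi .$$
Letting $\Theta\to\infty$, we conclude that
$$\Lambda_\gamma(U)\le\Lambda_\gamma(V)+o(\phi).\tag{9}$$
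By Theorem 3, this applies uniformly to $(U,V)=(X^\pi,Y_\mu)$, and also to $(Y_\mu,X^{\mathrm c})$. The first assertion follows.

If $\mu\to0$, then $\mathbb P(Y_\mu\ge j)/\mu\to\rho^{j-1}$, and Lemma 5 bounds this ratio by $2C_vj^{-v}$. Dominated convergence gives the stated formula. If $\mu\to\infty$, then $Y_\mu$ differs from the constant $\lfloor\mu/\delta^2\rfloor$ by $O(\sqrt\mu)$ in mean absolute value. So (9) applies to this pair in both directions.

For the probability of a claim, we may pass to subsequences. If $\mu$ stays bounded, the assertion follows from the term $j=1$ of Theorem 3. If $\mu\to\infty$, note that $X^{\mathrm c}$ is nondecreasing in $T$. Comparing with shorter policies whose parameter tends to an arbitrarily large constant gives $\mathbb P(X^{\mathrm c}\ge1)\to1$. ∎

## Appendix C: Proof of Theorem 5

With lookahead $2z$, the attacker knows after step $i$ whether $F_{i,z}$ holds. It publishes nothing until the first such $i$. It then mines a private branch on the latest honest block and publishes it after step $i+2z$. This revokes the first honest block mined after step $i$.

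Fix $m$. For $0\le i\le T-m$, let $\mathcal E_i$ be the event that $F_{i,z}$ holds, some step in $(i,i+m]$ is honest, and $F_{i+g,z}$ fails for all $1\le g\le T$. These events are disjoint and have equal probabilities. On $\mathcal E_i$ the attack starts no later than step $i$, so the revoked block is covered and $X^\pi\ge1$.

Given $F_{0,z}$, the event $F_{g,z}$ says that
$$\sum_{n=1}^g\frac{\omega_{2z+n}-\omega_n}{2}=0 .$$
As $z\to\infty$, the first $m$ summands converge in law to independent variables that equal $1$ with probability $q/2$, $-1$ with probability $p/2$, and $0$ otherwise. The limiting walk avoids zero at all positive times with probability $\frac p2(1-q/p)=\delta/2$.

By Lemma 4, the events $F_{g,z}$ with $m<g\le T$ have total conditional probability at most $\sum_{g>m}Ce^{-cg}+Tu_z$, and $Tu_z\to0$. Therefore
$$\liminf\ \mathbb P(\mathcal E_0\mid F_{0,z})\ge\frac\delta2-2^{-m}-\sum_{g>m}Ce^{-cg}.$$
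By (1), $u_z\sim\delta P_z$. Summing over $i$ and then letting $m\to\infty$ gives $\mathbb P(X^\pi\ge1)\ge(\delta^2/2-o(1))TP_z$. ∎
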